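# The limits of belief propagation for minimum weight many-to-one matchings with gaps in the permitted degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give the edges of the complete bipartite graph $K_{n,m}$, with $n/m\to\alpha>1$, independent exponential weights. We consider many-to-one matchings in which each vertex of the smaller side has degree in $S_q=\{1,1+q,1+2q,\dots\}$, where $q$ divides $n-m$. For $q=1$, Khandwawala proved that belief propagation converges to an asymptotically optimal solution. We show that this extends to $q=2$, with random initial messages and a cutoff, and that it fails for every $q\ge3$ and $\alpha\notin S_q$. In the latter case no convergent sequence of local algorithms is asymptotically optimal, even if an arbitrary procedure patches its output at a small fraction of the vertices. Moreover, with probability bounded away from zero, some solution differs from the optimum at a positive fraction of the vertices and exceeds its cost by at most the order of one typical edge.

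## 1. Introduction

We study how far belief propagation (BP) for many-to-one matching survives a change in the constraint on the many side. Let $K_{n,m}$ have vertex sets $A$ and $B$, with $|A|=n>m=|B|$. Fix an integer $q\ge1$. Call a set $M$ of edges an *admissible matching* if every vertex of $A$ has degree 1 in $M$ and every vertex of $B$ has degree in
$$S_q=\{1,\,1+q,\,1+2q,\dots\}.$$
Such a set exists exactly when $q$ divides $n-m$. Its cost $\xi(M)$ is the sum of the weights $\xi_e$ of its edges. For $q=1$ the admissible matchings are the ordinary many-to-one matchings.

With independent exponential weights, BP is known to be asymptotically optimal for assignment [15], edge-cover [10] and many-to-one matching [9]. These results share one picture. The BP decisions settle down as the number of iterations grows, and a few corrections turn them into a solution of nearly minimum cost.

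We prove that this picture extends to $q=2$. For $q\ge3$, provided that the mean degree $\alpha$ is not itself a permitted degree, it fails for BP and for every other local algorithm.

## 2. Background and overview of the methods

Aldous [1] analyzed random assignment by passing to an infinite tree, an approach known as the objective method [3]. He also proved *asymptotic essential uniqueness*: a nearly optimal assignment shares almost all of its edges with the optimal one. The locality of the solution on the tree is expressed by *endogeny* [2]. Related results for matchings are due to Wästlund [18] and, on sparse random graphs, to Kang and Liu [8].

In the other direction, Martin, Mézard and Rivoire [13] predicted by the cavity method that essential uniqueness fails for multi-index matchings. Gamarnik and Sudan [7] proved that local algorithms cannot find nearly maximum independent sets in random regular graphs of large degree. Chatterjee and Ray [5] showed, for several models, that the solutions in a narrow window above the optimum can be covered by boundedly many small balls. For our problem with $q\ge3$ and $\alpha\notin S_q$, one ball does not suffice.

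Our lower bound studies the edges on which the solutions in a window of width $\gamma$ disagree. Their expected number and total weight are $O(\gamma n)$, by an isolation argument of the kind used in [4]. They form a graph without leaves, as in the locked problems of [19]. By exchanging two vertices of $B$, we show that on average at least $c\gamma n$ vertices have an undecided degree. When $q\ge3$, each of these is a branch point of that graph.

A small subgraph of a sparse random graph cannot have so large a proportion of branch points. A second moment estimate then shows that the window contains two solutions that are far apart. The argument tolerates a weak penalty for moving away from the output of an algorithm, and this gives the lower bound on cost.

## 3. Contributions of this paper

The lower bound uses the same random graph as [9] and changes only the permitted degrees. It needs no large parameter: it applies, for instance, to $q=3$ and $\alpha=2$. The result for $q=2$ shows that the hypothesis $q\ge3$ cannot be weakened. There the recursion is not monotone, and we prove endogeny by a counting argument that needs no explicit solution.

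The threshold agrees with the worst-case one for the existence of a subgraph with prescribed sets of degrees. That problem is polynomial when no set skips two consecutive values, and NP-complete in general [6, 12]. Our proofs use no complexity assumption.

Two questions are left open for $q\ge3$. We do not treat $\alpha\in S_q$. Also, our lower bound on the excess cost decreases with the range of the algorithm. It therefore does not exclude a *non-convergent* sequence of local algorithms whose costs approach the optimum.

## 4. Main results

Throughout, $n/m\to\alpha>1$ and $q$ divides $n-m$. The weights are independent exponentials of mean $n$, so a typical edge of the optimum has weight of order 1. Write $V_n$ for the minimum cost of an admissible matching. Constants $C,c,C_0,\dots$ are positive and depend only on $\alpha$ and $q$.

For an edge set $P$, let $P(v)$ be the set of neighbors of $v$ in $P$. Put
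$$d(P,P')=|\{b\in B: P(b)\ne P'(b)\}|.$$
An *algorithm* maps the weights and an independent random seed to an edge set $\pi$, which need not be admissible. It has *sensitivity at most $L$* if, for each seed, changing the weights at one vertex of $B$ moves $\pi$ by distance at most $L$.

**Theorem 1.** *Let $q\ge3$ and $\alpha\notin S_q$. There is $\delta>0$ such that the following hold for all large $n$.*

*(a) With probability at least $\delta$, some admissible matching of cost at most $V_n+1$ lies at distance at least $\delta n$ from the optimal one.*

*(b) If $\pi$ has sensitivity at most $L$, and $M$ is any random admissible matching with $\mathrm E\,d(M,\pi)\le2\delta n$, then*
$$\mathrm E\,\xi(M)\ge \mathrm EV_n+\frac{\delta n}{L+1}-1 .$$

Part (a) shows that asymptotic essential uniqueness fails. In part (b), $M$ may be computed from all the weights by any means.

An algorithm is *$r$-local* if, given the seed, $\pi(b)$ depends only on the weighted paths from $b$ that have at most $r$ edges, each of weight at most $r$. It is *local* if this holds with $r$ independent of $n$. A fixed number of BP iterations on the edges below a fixed weight is an example, with or without damping.

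A *convergent scheme* is a sequence of local algorithms $\pi^k$, together with random admissible matchings $M^k$, such that
$$\lim_{k,l\to\infty}\limsup_{n\to\infty}\frac{\mathrm E\,d(\pi^k,\pi^l)}n=0,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}\frac{\mathrm E\,d(M^k,\pi^k)}n=0 .$$

**Theorem 2.** *Let $q\ge3$ and $\alpha\notin S_q$, and take $\delta$ from Theorem 1. For each $r$ there is $\epsilon_r>0$ such that, for large $n$, every $r$-local algorithm $\pi$ and every random admissible matching $M$ satisfy*
$$\mathrm E\,d(M,\pi)\le\delta n\quad\Longrightarrow\quad \mathrm E\,\xi(M)\ge \mathrm EV_n+\epsilon_r n .$$
*In particular, every convergent scheme has*
$$\liminf_{k\to\infty}\liminf_{n\to\infty}n^{-1}\big(\mathrm E\,\xi(M^k)-\mathrm EV_n\big)>0 .$$

Since $\delta$ does not depend on $r$, no local algorithm comes within expected distance $\delta n$ of the optimum.

We next describe BP for $q=2$. For a family $h=(h_i)$ of real numbers, put
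$$\Phi_A(h)=\min_i h_i,\qquad \Phi_B(h)=(-1)^{|\{i:\,h_i<0\}|}\min_i|h_i| .$$
Write $\Phi_v$ for the map belonging to the side of $v$. Consider the recursive distributional equation (RDE)
$$X^A\overset{D}{=}\Phi_A\big((\alpha\xi_i-X^B_i)_i\big),\qquad X^B\overset{D}{=}\Phi_B\big((\xi_i-X^A_i)_i\big).\tag{1}$$
Here $(\xi_i)$ is a Poisson process of rate 1 on $[0,\infty)$, and the $X_i^A,X_i^B$ are independent copies of $X^A,X^B$. Let $[x]_\rho$ be the point of $[-\rho,\rho]$ nearest to $x$. The message from $v$ to $w$ at step $k$ is denoted by $X^k(w,v)$.

**Initialization:** the $X^0(w,v)$ are independent copies of $[X^A]_\rho$ or $[X^B]_\rho$, according to the side of $v$.

**Update rule:** $X^{k+1}(w,v)=\big[\Phi_v\big((\xi(v,u)-X^k(v,u))_{u\sim v,\,u\ne w}\big)\big]_\rho$.

**Decision rule:** output the edges $\{v,w\}$ with $\xi(v,w)<X^k(v,w)+X^k(w,v)$.

Edges heavier than $2\rho$ have no effect, so this algorithm is local.

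**Theorem 3.** *Let $q=2$ and $\alpha>1$. The RDE (1) has a solution for which, with $X^A$ and $X^B$ independent,*
$$\lim_{n\to\infty}\frac{\mathrm EV_n}{n}=c^*:=\frac1{2\alpha}\mathrm E\big[((X^A+X^B)^+)^2\big].$$
*There are cutoffs $\rho_k$ such that the outputs $\pi^k$ of $k$ BP iterations with cutoff $\rho_k$ belong to a convergent scheme with $\lim_k\limsup_n n^{-1}\mathrm E\,\xi(M^k)=c^*$.*

The following estimate is used for all $q$.

**Lemma 1.** *$\mathrm EV_n\le Cn$ and $\mathrm EV_n^2\le Cn^2$.*

*Proof.* Choose bounded degrees $d_b\in S_q$ with sum $n$. Partition $A$ into boundedly many sets $A_j$ with $|A_j|=|B_j|$, where $B_j=\{b:d_b\ge j\}$. The optimal perfect matchings between $A_j$ and $B_j$ together form an admissible matching. The expected cost of an $N\times N$ assignment with mean 1 exponential weights is $\sum_{i\le N}i^{-2}$ [11, 14]. This gives the first bound.

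As a function of one weight, $V_n$ is a constant plus $\min(\xi_e,x)$, and $e$ is in the optimum when $\xi_e<x$. For $x=ny\ge0$,
$$n\,\mathrm E[\xi_e;\xi_e<x]-\operatorname{Var}\min(\xi_e,x)=n^2\mathrm e^{-y}(y-1+\mathrm e^{-y})\ge0 .$$
The Efron–Stein inequality now gives $\operatorname{Var}V_n\le n\,\mathrm EV_n$. ∎

## 5. Near-optimal many-to-one matchings

In this section and the next, $q\ge3$ and $\alpha\notin S_q$. Let $\pi$ be a deterministic algorithm of sensitivity at most $L$. Take
$$0<\gamma\le1,\qquad 0\le\lambda\le\frac{\gamma}{8(L+1)} .$$
On admissible matchings, define
$$H(M)=\xi(M)+\lambda\,d(M,\pi),\qquad \mathcal N=\{M:H(M)\le\min H+\gamma\}.$$

**Theorem 4.** *There are $\gamma\in(0,1]$ and $c_0>0$ such that, for all large $n$ and all $\pi,L,\lambda$ as above, $\mathrm E\operatorname{diam}\mathcal N\ge c_0n$.*

Let $Q$ be the set of vertices of $B$ whose degree is not the same in all members of $\mathcal N$. The proof uses three lemmas. They hold for large $n$, uniformly in $\gamma,\pi,L,\lambda$.

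**Lemma 2.** $\mathrm E\big[|Q|\log(n/|Q|)\big]\le C_1\gamma n+2$.

**Lemma 3.** $\mathrm E|Q|\ge c_1\gamma n$.

**Lemma 4.** $\mathrm E|Q|^2\le \mathrm E\big[|Q|\operatorname{diam}\mathcal N\big]+64\gamma^2n^2$.

*Proof of Theorem 4.* Let $n\ge2/\gamma$. Jensen's inequality, under the law biased by $|Q|$, gives
$$\log\frac{n\,\mathrm E|Q|}{\mathrm E|Q|^2}\le\frac{\mathrm E[|Q|\log(n/|Q|)]}{\mathrm E|Q|}\le\frac{C_1+1}{c_1}.$$
Using Lemma 3 again, we get $\mathrm E|Q|^2\ge c_2\gamma n^2$, where $c_2$ does not depend on $\gamma$. Choose $\gamma=\min(1,c_2/128)$. Since $|Q|\le n$, Lemma 4 yields
$$n\,\mathrm E\operatorname{diam}\mathcal N\ge(c_2\gamma-64\gamma^2)n^2\ge64\gamma^2n^2. \qquad ∎$$

### 5.1. Thresholds of the edges

Let $M^*$ minimize $H$, and put $w_e=\mathrm E[\xi_e;e\in M^*]$. Since $\xi(M^*)\le V_n+n$, Lemma 1 gives
$$\sum_e w_e\le C_0n.\tag{2}$$

We need a version of the penalty that does not depend on the weights being varied. For a pair $J=\{b,b'\}\subset B$, let $\pi^J$ be the output of the algorithm when all weights at $J$ are replaced by 1. Put
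$$H^J(M)=\xi(M)+\lambda\,|\{b''\in B\setminus J:M(b'')\ne\pi^J(b'')\}|.$$
Then $|H-H^J|\le\lambda(2L+2)\le\gamma/4$, and so
$$\{H^J\le\min H^J+\gamma/2\}\subset\mathcal N\subset\{H^J\le\min H^J+2\gamma\}.\tag{3}$$
Two matchings can tie under $H$ or $H^J$ only if their costs differ by an integer multiple of $\lambda$. All minimizers below are therefore almost surely unique.

For an edge $e$ at $J$, define its threshold $T_e$, which also depends on $J$, by
$$\min_{M\ni e}H^J(M)-\min_{M\not\ni e}H^J(M)=\xi_e-T_e .$$
Neither $T_e$ nor the two minimizers on the left depend on $\xi_e$. By (3), if some member of $\mathcal N$ contains $e$, then $\xi_e\le T_e+2\gamma$. If some member omits $e$, then $\xi_e\ge T_e-2\gamma$.

Put $t_e=(T_e-2)^+$. Then $\xi_e<t_e$ forces $e\in M^*$, whence
$$w_e\ge\mathrm E\int_0^{t_e}\frac xn\,\mathrm e^{-x/n}\,dx\ge\frac1{2n}\mathrm E\big[t_e^2\,\mathrm e^{-t_e/n}\big].\tag{4}$$

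### 5.2. Proofs of the lemmas

*Proof of Lemma 2.* Let $U$ be the set of edges that lie in some but not all members of $\mathcal N$. For an edge set $G$, write $\|G\|=\sum_{e\in G}(1+\xi_e)$.

Fix $e$ and any pair $J$ containing its endpoint in $B$. If $e\in U$, then $|\xi_e-T_e|\le2\gamma$, and in particular $t_e\le\xi_e\le t_e+4$. By (4) and the inequality $x\le1+x^2/2$,
$$\mathrm E[1+\xi_e;\,e\in U]\le\frac{4\gamma}n\mathrm E\big[(t_e+5)\mathrm e^{-t_e/n}\big]\le4\gamma\Big(\frac6n+w_e\Big).$$
Summing and using (2), we get $\mathrm E\|U\|\le C\gamma n$.

The graph $U$ is the union of the sets $M\triangle M'$ with $M,M'\in\mathcal N$. No vertex has degree 1 in such a set, since no two permitted degrees differ by 1. A vertex of $Q$ has degree at least $q\ge3$ in $U$. Thus, if $U$ has $s$ edges and touches $v$ vertices,
$$s-v\ge|Q|/2.\tag{5}$$

Now define
$$Z=\sum_G(n/v)^{s-v}\,\mathrm e^{-5\|G\|}.$$
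The sum is over all nonempty edge sets $G$ whose numbers $s$ of edges and $v$ of vertices satisfy $s\ge v$. There are at most $(2\mathrm en/v)^v(\mathrm ev^2/s)^s$ sets with given $s$ and $v$. Also $\mathrm E\,\mathrm e^{-5\xi_e}\le1/n$. Hence
$$\mathrm EZ\le\sum_{1\le v\le s}(2\mathrm e)^v(\mathrm ev/s)^s\mathrm e^{-5s}\le\sum_{s\ge1}s\,(2\mathrm e^{-3})^s<1 .$$

Suppose that $Q$ is nonempty. The term $G=U$ shows that $(s-v)\log(n/v)\le5\|U\|+Z$. By (5),
$$|Q|\log(n/v)\le10\|U\|+2Z,$$
this being trivial when $v>n$. Adding the inequality $|Q|\log(v/|Q|)\le v\le\|U\|$ gives
$$|Q|\log(n/|Q|)\le11\|U\|+2Z.$$
Take expectations. ∎

*Proof of Lemma 3.* We first show that the degrees of $M^*$ vary. Fix $R\ge1$, and let $N_b$ count the edges at $b$ of weight at most $R$. Then $\mathrm EN_b^2\le2R^2$. With probability at least $1/2$, both $\xi(M^*)\le4C_0n$ and $\sum_bN_b^2\le8R^2n$.

On this event, the Cauchy–Schwarz inequality shows that any set of at most $\epsilon m$ vertices of $B$ meets at most $\eta n$ edges of $M^*$, where
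$$\eta=4C_0/R+R\sqrt{8\epsilon}.$$
If all the other vertices of $B$ had a common degree, it would lie between $(1-\eta)n/m$ and $n/((1-\epsilon)m)$. Since $\alpha\notin S_q$, we can choose $R$ large and then $\epsilon$ small so that this is impossible for large $n$. Therefore the average, over ordered pairs of distinct $b,b'$, of
$$p(b,b')=\mathrm P\{\deg_{M^*}b\ne\deg_{M^*}b'\}$$
is at least $\epsilon/2$.

We now bound $p(b,b')$ from above. Let $J=\{b,b'\}$, let $M^J$ minimize $H^J$, and put $\theta=\mathrm P\{b\in Q\}+\mathrm P\{b'\in Q\}$. Since $M^J\in\mathcal N$,
$$p(b,b')\le\theta+\mathrm P\{\deg_{M^J}b\ne\deg_{M^J}b'\}.$$

Given the weights away from $J$, regard $\deg_{M^J}b$ as a function $\psi(\omega)$ of the $2n$ weights $\omega$ at $J$. The penalty in $H^J$ depends neither on $\omega$ nor on how $M$ divides its edges between $b$ and $b'$. Hence $\deg_{M^J}b'=\psi(\bar\omega)$, where $\bar\omega$ is obtained by exchanging the weights at $b$ and $b'$. If $\omega'$ is an independent copy of $\omega$, then
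$$\mathrm P\{\psi(\omega)\ne\psi(\bar\omega)\}\le2\,\mathrm P\{\psi(\omega)\ne\psi(\omega')\}\le2\sum_{e\text{ at }J}\mathrm P\{\text{resampling }\xi_e\text{ changes }\psi\}.$$

Let $\mathcal P_e$ be the event that $T_e>0$ and the minimizers of $H^J$ with and without $e$ give $b$ different degrees. Resampling $\xi_e$ changes $\psi$ exactly when $\mathcal P_e$ occurs and the old and new weights lie on opposite sides of $T_e$. It follows that
$$p(b,b')\le\theta+4\sum_{e\text{ at }J}\frac1n\mathrm E\big[T_e\,\mathrm e^{-T_e/n};\mathcal P_e\big].\tag{6}$$
Fix $K\ge4$. We split $\mathcal P_e$ into three parts and bound their contributions to the sum in (6).

(i) $T_e>K$. Here $T_e\le4t_e^2/K$. By (4), the contribution is at most $(8/K)\sum_{e\text{ at }J}w_e$.

(ii) $T_e\le K$, and more than $K^3$ of the other edges at $J$ have weight at most $K+1$. By Markov's inequality this has probability at most $2(K+1)/K^3$. The contribution is at most $5/K$.

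(iii) The remaining part, denoted by $\mathcal G_e$. It is independent of $\xi_e$. For large $n$, the event
$$\mathcal F_e=\mathcal G_e\cap\{T_e\le\xi_e\le T_e+\gamma/2\}$$
therefore has probability at least $\frac{\gamma}{4n}\mathrm P(\mathcal G_e)$. On $\mathcal F_e$, both minimizers lie in $\mathcal N$ by (3), so $b\in Q$. At most $K^3+1$ of the events $\mathcal F_e$ can occur together. The contribution is thus at most
$$\sum_e\frac Kn\mathrm P(\mathcal G_e)\le\frac{4K}\gamma\sum_e\mathrm P(\mathcal F_e)\le\frac{4K(K^3+1)}{\gamma}\,\theta .$$

Averaging (6) over the pairs and using (2), we obtain
$$\frac\epsilon2\le\frac CK+\frac{CK^4}{\gamma}\cdot\frac{\mathrm E|Q|}{m}.$$
Choose $K$ so that the first term on the right is at most $\epsilon/4$. ∎

*Proof of Lemma 4.* Let $e,e'$ be edges at distinct vertices $b,b'$ of $B$, and put $J=\{b,b'\}$. The *pattern* of $M$ is $(\mathbf 1_{e\in M},\mathbf 1_{e'\in M})$. The minimum of $H^J$ over matchings of pattern $(i,j)$ is $v_{ij}+i\xi_e+j\xi_{e'}$, where $v_{ij}$ does not depend on $(\xi_e,\xi_{e'})$.

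Suppose that three patterns occur in $\mathcal N$. One of them, say $(i,j)$, differs from each of the other two in one coordinate. By (3),
$$|v_{1j}+\xi_e-v_{0j}|\le2\gamma,\qquad|v_{i1}+\xi_{e'}-v_{i0}|\le2\gamma .$$
So three patterns occur with probability at most $4(4\gamma/n)^2$. The expected number of such ordered pairs $(e,e')$ is at most $64\gamma^2n^2$.

For each $b\in Q$, choose $M_b\in\mathcal N$ and an edge $e_b\in M_b\triangle M^*$ at $b$. At most $\operatorname{diam}\mathcal N$ vertices $b'$ have $M_b(b')\ne M^*(b')$, and $b$ is one of them. For every other $b'\in Q$, the matchings $M^*,M_b,M_{b'}$ have three different patterns on $(e_b,e_{b'})$. Counting the pairs $(b,b')\in Q^2$ proves the lemma. ∎

## 6. Completing the lower bound

*Proof of Theorem 1.* Take $\gamma$ and $c_0$ from Theorem 4, and put $\delta=\gamma c_0/32$.

For (a), take $\lambda=0$. Since $\operatorname{diam}\mathcal N\le n$, the diameter is at least $c_0n/2$ with probability at least $c_0/2$. Some member of $\mathcal N$ is then at distance at least $c_0n/4$ from the optimum.

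For (b), fix the seed and take $\lambda=\gamma/(8(L+1))$. Every $M'\in\mathcal N$ satisfies $V_n+\lambda\,d(M',\pi)\le\min H+\gamma$. By the triangle inequality,
$$\min H\ge V_n+\tfrac\lambda2\operatorname{diam}\mathcal N-\gamma .$$
Also $\xi(M)\ge\min H-\lambda\,d(M,\pi)$. Taking expectations over the weights and the seed gives
$$\mathrm E\,\xi(M)-\mathrm EV_n\ge\lambda\Big(\frac{c_0}2-2\delta\Big)n-1\ge\frac{\delta n}{L+1}-1. \qquad ∎$$

*Proof of Theorem 2.* Call an edge *light* if its weight is at most $r$, and fix an integer $D$. Modify the weights in two stages. First reset to $r+1$ all weights at each vertex of $B$ with more than $D$ light edges. Then do the same at each vertex of $A$ that still has more than $D$ light edges. Let $\hat\pi$ be the output of $\pi$ on the modified weights.

The modified light graph has maximum degree at most $D$. Changing the original weights at one vertex of $B$ alters this weighted graph only in edges at some $2D$ or fewer vertices of $A$. Thus $\hat\pi$ has sensitivity at most $4D(D+1)^r$.

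Moreover, $\hat\pi(b)=\pi(b)$ unless a light path of at most $r$ edges leads from $b$ to a vertex with more than $D$ light edges. Edges are light independently, with probability at most $r/n$. So this event has probability at most $\delta$, uniformly in $n$, once $D=D(r)$ is large. Then $\mathrm E\,d(M,\hat\pi)\le2\delta n$, and Theorem 1(b) proves the first assertion.

For a convergent scheme, there is $k_0$ such that $\limsup_n n^{-1}\mathrm E\,d(M^k,\pi^{k_0})<\delta$ for all $k\ge k_0$. Apply the first assertion to the single algorithm $\pi^{k_0}$. ∎

These proofs use only three facts: permitted degrees differ by at least 3, $\alpha$ is not a permitted degree, and $\mathrm EV_n=O(n)$. They therefore also cover, for example, the degree set $\{1,4\}$ with $1<\alpha<4$ and $3\mid n-m$.

## 7. Recursive distributional equation

From now on $q=2$. The local weak limit of $K_{n,m}$ is the two-type Poisson weighted infinite tree (PWIT) of [9, Theorem 3], whose proof uses only $n/m\to\alpha$. The types $A$ and $B$ alternate, and the root $\phi$ has type $A$ with probability $\alpha/(1+\alpha)$. The weights from a vertex of type $\tau$ to its children form a Poisson process of rate $r_\tau$, where $r_A=1/\alpha$ and $r_B=1$.

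We use the Mecke formula in the following form. The expectation of a sum over the edges at a root of type $\tau$ is an integral, at rate $r_\tau$, over the weight of one edge joining two independent trees with roots of opposite types.

Call a set of neighbors *permitted* if it is a singleton (type $A$) or has finite odd size (type $B$). Let $h$ have finitely many terms below each level, with distinct nonzero absolute values. Write $h(I)=\sum_{i\in I}h_i$, and let $I(h)$ be the permitted set that minimizes this sum. Write $h_{-j}$ for $h$ with its $j$th term removed. We will use the following property.

> **(K)** The best permitted set containing $j$ costs $h_j-\Phi(h_{-j})$ more than the best one omitting $j$. The two sets differ in exactly one index besides $j$.

For type $A$ this is clear. For type $B$, the best set of indices other than $j$ consists of those with $h_i<0$. The best set of the opposite parity is obtained by reversing the membership of the index with least $|h_i|$. This proves (K).

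**Lemma 5.** *The RDE (1) has a solution with exponentially decaying tails.*

*Proof.* Let $g(t)=\alpha/(1+(\alpha-1)\mathrm e^t)$ for $t\ge0$. Then
$$\exp\Big(-\frac1\alpha\int_t^\infty g\Big)=1-\frac{g(t)}\alpha,\qquad\exp\Big(-\int_0^t\big(1-\tfrac g\alpha\big)\Big)=g(t).$$
Let $\mathcal K_B$ be the set of laws with $\mathrm P\{|X|>t\}\le g(t)$ for all $t\ge0$. Let $\mathcal K_A$ be the set of laws with
$$\mathrm P\{X>-t\}\ge1-\frac{g(t)}\alpha,\qquad\mathrm P\{X>t\}\le\frac{\alpha}{\alpha-1}\mathrm e^{-t/\alpha}\qquad(t\ge0).$$

The first step of (1) gives
$$\mathrm P\{X^A>t\}=\exp\Big(-\frac1\alpha\int_{-t}^\infty\mathrm P\{X^B>z\}\,dz\Big),$$
so it maps $\mathcal K_B$ into $\mathcal K_A$. In the second step, the points $\xi_i-X^A_i$ form a Poisson process with intensity $\mathrm P\{X^A>-z\}$ at $z$. If $|X^B|>t$, then none of them lies in $[0,t]$. So this step maps $\mathcal K_A$ into $\mathcal K_B$.

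Both classes have uniform exponential tails. With probability tending to 1 as $N\to\infty$, uniformly over the classes, only the first $N$ terms affect the output of either step. The maps $\Phi_A$ and $\Phi_B$ are continuous in finitely many arguments. Hence, within these classes, convergence in probability of the inputs implies that of the output.

The composition of the two steps is thus a weakly continuous map of the compact convex set $\mathcal K_B$ into itself. The Schauder–Tychonoff theorem gives a fixed point. ∎

Note for later use that $x\mapsto[x]_\rho$ preserves both $\mathcal K_A$ and $\mathcal K_B$.

## 8. Endogeny

Fix the solution given by Lemma 5. As in [9, Lemma 1], Kolmogorov's theorem provides a message from each vertex of the PWIT to its parent, with the law prescribed by its type. These messages satisfy the update rule without cutoff. At each vertex, the subtrees of the children, together with their messages, are i.i.d. and independent of the weights of the edges to the children.

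**Theorem 5.** *Each message is almost surely a measurable function of the weights in the subtree of its sender.*

*Proof.* Take two copies $X,\tilde X$ of the messages that are conditionally independent given the weights. It suffices to show that they are equal.

At a vertex of type $\tau$, the incoming pairs $(X_i,\tilde X_i)$ are i.i.d. and independent of the weights $\xi_i$ of their edges. Their law is symmetric under exchange of the two coordinates. Put $h_i=\xi_i-X_i$ and $\tilde h_i=\xi_i-\tilde X_i$. Write $\tau'$ for the other type, and define
$$u_\tau=\mathrm E\big|(X^\tau+X^{\tau'})^+-(\tilde X^\tau+X^{\tau'})^+\big|<\infty ,$$
where $X^{\tau'}$ is independent of the pair $(X^\tau,\tilde X^\tau)$.

For $i\ne j$, let $p_{ij}$ be the probability that replacing $h_i$ alone by $\tilde h_i$ changes the membership of $j$ in $I(h)$. By (K), this replacement either leaves $I(h)$ unchanged, or changes the membership of $i$ and of exactly one other index. The Mecke formula therefore gives
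$$\sum_{i\ne j}p_{ij}=r_\tau u_{\tau'}.$$

Now fix $j$, and replace all the $h_i$ with $i\ne j$, in increasing order of $i$. Let $N_j$ count the changes in the membership of $j$. Symmetry of the pairs gives $\mathrm EN_j=\sum_{i\ne j}p_{ij}$. Only finitely many replacements matter. Thus $N_j$ is odd exactly when $h_j$ lies between $\Phi(h_{-j})$ and $\Phi(\tilde h_{-j})$. By the Mecke formula again,
$$r_\tau u_\tau=\sum_j\mathrm P\{N_j\text{ is odd}\}\le\sum_j\mathrm EN_j=r_\tau u_{\tau'} .$$
This holds for both types, so equality holds. Consequently $N_j\le1$ almost surely.

Suppose that $\mathrm P\{X^B\ne\tilde X^B\}>0$. The support of this pair then contains points $(x,x')$ and $(x',x)$ with $x>x'$. Put $\eta=(x-x')/10$. At a vertex of type $A$, the following occur together with positive probability:

- $\xi_1,\xi_2<\eta$ and $|\xi_3-5\eta|<\eta$;
- the first three incoming pairs are within $\eta$, coordinatewise, of $(x,x')$, $(x',x)$ and $(x,x')$;
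- $h_i,\tilde h_i>-x'$ for all $i>3$.

On this event the minimum is attained first at index 1. After $h_1$ is replaced it is attained at 3, and after $h_2$ is replaced it is attained at 2. So $N_3\ge2$, a contradiction. Hence $X^B=\tilde X^B$, and the recursion gives $X^A=\tilde X^A$. ∎

## 9. Optimal involution invariant matching on the infinite tree

By Theorem 5 and the Mecke formula, we can define the message $X(v,w)$ on every directed edge as a function of the weights on the side of $w$. Put
$$\Delta(v,w)=\xi(v,w)-X(v,w)-X(w,v),\qquad\mathcal M_{\rm opt}=\{\{v,w\}:\Delta(v,w)<0\}.$$
By (K), $\mathcal M_{\rm opt}(v)=I(h)$, where $h_w=\xi(v,w)-X(v,w)$. So $\mathcal M_{\rm opt}$ is admissible. Its expected weight at a root of type $A$ is
$$\frac1\alpha\int_0^\infty z\,\mathrm P\{X^A+X^B>z\}\,dz=c^* .$$

A random matching on the PWIT is *involution invariant* if $\mathrm E\sum_{w\sim\phi}F(\phi,w)=\mathrm E\sum_{w\sim\phi}F(w,\phi)$ for every nonnegative function $F$ of the weighted tree, the matching and a directed edge. The matching $\mathcal M_{\rm opt}$ has this property.

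**Theorem 6.** *Every involution invariant admissible matching $\mathcal M$ has expected weight at least $c^*$ at a root of type $A$. Consequently, $\liminf_n n^{-1}\mathrm EV_n\ge c^*$.*

*Proof.* We divide each weight between the two endpoints, as in the reparametrizations of [17]. Put
$$y(v,w)=\xi(v,w)-X(v,w)-\tfrac12\Delta(v,w),$$
so that $y(v,w)+y(w,v)=\xi(v,w)$. We claim that $I=\mathcal M_{\rm opt}(v)$ minimizes $\sum_{w\in I}y(v,w)$ among permitted sets.

Let $I'$ be permitted. Then $I\triangle I'$ splits into pairs $\{i,j\}$ such that each $I\triangle\{i,j\}$ is permitted. By (K), reversing one pair increases $h(I)$ by at least $\max(|\Delta(v,i)|,|\Delta(v,j)|)$. It increases the sum of $\Delta/2$ by exactly the mean of these two numbers. So it does not decrease the sum of $y$. Adding over the pairs proves the claim.

We may assume that $\mathcal M$ has finite expected weight at the root. The sums of $|X(\phi,w)|$ and $|X(w,\phi)|$ over $w\in\mathcal M(\phi)$ are then integrable. Indeed, $|X|\le\xi+(|X|-\xi)^+$, and the last term has an integrable sum over all edges at $\phi$ by the Mecke formula. Involution invariance now gives
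$$\mathrm E\sum_{w\in\mathcal M(\phi)}\xi(\phi,w)=2\,\mathrm E\sum_{w\in\mathcal M(\phi)}y(\phi,w)\ge2\,\mathrm E\sum_{w\in\mathcal M_{\rm opt}(\phi)}y(\phi,w)=\mathrm E\sum_{w\in\mathcal M_{\rm opt}(\phi)}\xi(\phi,w).$$
It also shows that the two types of root contribute equally to each end of this display. This proves the first assertion.

By Lemma 1, the optimum on $K_{n,m}$ has an edge heavier than $\rho$ at a uniform root with probability $O(1/\rho)$. Every subsequence therefore has a further subsequence along which the graph and its optimum converge locally weakly. The limit is the PWIT with an admissible matching, which is involution invariant because the root is uniform [3]. Fatou's lemma completes the proof. ∎

## 10. Belief propagation

### 10.1. Convergence of BP

First run BP on the PWIT without cutoff. Let $\mathcal H_k$ be generated by the first $k$ generations of weights behind a given directed edge. The messages $X^k$ and $X$ on this edge are conditionally i.i.d. given $\mathcal H_k$. By Theorem 5 and martingale convergence,
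$$\mathrm E(X^k-X)^2=2\,\mathrm E\operatorname{Var}(X\mid\mathcal H_k)\to0 .$$

With a cutoff, the laws of the messages stay in $\mathcal K_A$ and $\mathcal K_B$. The continuity established in Lemma 5 shows, by induction on $k$, that these messages converge in probability to $X^k$ as $\rho\to\infty$. We can thus choose $\rho_k$ so that the step $k$ messages with cutoff $\rho_k$ converge in probability to $X$. Let $\pi^k$ be the corresponding output. The Mecke formula and the uniform exponential tails give
$$\mathrm E\sum_{w\in\pi^k(\phi)\triangle\mathcal M_{\rm opt}(\phi)}\big(1+\xi(\phi,w)\big)\to0 .\tag{7}$$

For fixed $k$, the output at the root is an almost surely continuous function of a finite weighted neighborhood and its initial messages. Its degree is bounded by the number of edges of weight at most $2\rho_k$ at the root, which has bounded second moment. So local weak convergence transfers these expectations to $K_{n,m}$. By (7),
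$$\lim_k\lim_n\frac{\mathrm E\,\xi(\pi^k)}n=c^*,\qquad\lim_{k,l}\limsup_n\frac{\mathrm E\,d(\pi^k,\pi^l)}n=0.\tag{8}$$

### 10.2. Completing the upper bound: proof of Theorem 3

We patch the output along short augmenting paths, following an idea of Talagrand [16].

**Lemma 6.** *There are $\kappa,C>0$ such that, for large $n$, the following holds with probability at least $1-n^{-3}$. Let $P$ be any edge set with degrees at most 1 in $A$ and at most $D$ in $B$, where $D\ge1$. Suppose that $u\le\kappa n$ vertices have a degree that is not permitted. Then some admissible $M$ satisfies*
$$d(M,P)\le4u,\qquad\xi(M)\le\xi(P)+CD\,u^{1/3}n^{2/3}.$$

*Proof.* By a union bound, with the stated probability every pair of nonempty sets $A'\subset A$, $B'\subset B$ is joined by an edge of weight at most
$$\frac{n}{|A'||B'|}\log\left(n^5\binom n{|A'|}\binom m{|B'|}\right).\tag{9}$$

Call a vertex of $A$ *free* if it is unmatched. Let $f$ count the free vertices, and let $z$ count the vertices of $B$ of even degree. Since $n-m$ is even, $f\equiv z\pmod2$.

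While $f<z$, remove two edges at a vertex of degree at least 3. Such a vertex exists, because otherwise $f\ge n-m-z\ge z$ for small $\kappa$. We now have $z\le f\le u$. Give one *vacancy* to each vertex of $B$ of even degree, and two to each of $(f-z)/2$ other vertices of $B$. It remains to fill the vacancies with the free vertices.

Suppose that $j$ free vertices remain. Put $s=\lceil\sqrt{jn}\rceil$, which is at most $m/4$ for small $\kappa$. If each of $A',B'$ has at most $s$ elements or misses at most $s$ elements, then the logarithm in (9) is at most $7s\log(\mathrm en/s)$. For $t=C(n/j)^{2/3}$, three applications of (9) give the following.

1. At least $s$ vertices of $B$ are joined to a free vertex by an edge of weight at most $t$. To see this, apply (9) to the free vertices and any $m-s$ vertices of $B$. If one of the vertices reached has a vacancy, use that edge. Otherwise each has a partner, and we obtain a set $A_1$ of $s$ partners.

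2. Likewise, at least $s$ vertices of $A$ are joined by an edge of weight at most $t$ to a vertex with a vacancy. If one of them is free, use that edge. Otherwise their partners include a set $B_1$ of $\lceil s/(D+2)\rceil$ vertices.

3. Some edge between $A_1$ and $B_1$ has weight at most $(D+2)t$.

We thus obtain an alternating walk of at most five edges from a free vertex to a vacancy. Augment along a path contained in this walk. This fills one vacancy, changes at most three vertices of $B$, and adds at most $(D+4)t$ to the cost. Sum over $j\le u$. ∎

Fix $D$. Delete from $\pi^k$ every edge at a vertex of $A$ of degree at least 2, or at a vertex of $B$ of degree more than $D$. Call the result $P$, and define $u$ as in Lemma 6. Let $Y$ be the degree in $\mathcal M_{\rm opt}$ of a root of type $B$. By (7) and local weak convergence,
$$\limsup_k\limsup_n n^{-1}\mathrm E\big[u+d(P,\pi^k)\big]\le\kappa_D:=C\,\mathrm E[Y;Y>D].$$
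The variable $Y$ is at most 1 plus the number of negative $h_i$, which is Poisson with finite mean. Hence $D\kappa_D^{1/3}\to0$.

Let $M^k$ be the matching given by Lemma 6 when that lemma applies, and the optimal matching otherwise. In the iterated limit, the second case has probability at most $\kappa_D/\kappa$. By (8), Lemma 1, and the Cauchy–Schwarz and Jensen inequalities,
$$\limsup_k\limsup_n\frac{\mathrm E\,\xi(M^k)}n\le c^*+CD\kappa_D^{1/3}+C\kappa_D^{1/2},$$
$$\limsup_k\limsup_n\frac{\mathrm E\,d(M^k,\pi^k)}n\le C\kappa_D .$$
Let $D=D_k$ tend to infinity sufficiently slowly. The scheme $(\pi^k,M^k)$ is then convergent, and its limiting cost is at most $c^*$. Together with Theorem 6, this proves Theorem 3. ∎
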